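# Minimum Width for Pointwise Universal Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Yun, Lee and Shin showed that ReLU networks of width $\max\{d_x+1,d_y\}$ approximate every $L^p$ function from $\mathbb R^{d_x}$ to $\mathbb R^{d_y}$, and that this width can be too small for uniform approximation. We determine, in all dimensions, the width needed for convergence *at every input*. For continuous targets it is exactly $\max\{d_x,d_y,2\}$. At this width one can even arrange that, for each tolerance, no input in a given compact set is missed by more than $d_x$ networks in a tail of the sequence. For targets of Baire class one, which are all the pointwise limits of networks of unrestricted width, it is exactly $\max\{d_x+1,d_y\}$. These results cannot be upgraded to include a rate: if one asks for any common rate, even with a constant depending on the input, the minimum width becomes that of uniform approximation.

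## 1 Introduction

Classical universal approximation theorems fix the depth of a network and let its width grow (Cybenko, 1989). When the width is fixed and the depth grows, universality begins at a critical width (Lu et al., 2017; Hanin and Sellke, 2017).

Park et al. (2021) discovered that this critical width depends on how the error is measured. For example, ReLU networks of width two approximate every planar curve in $L^p$, but some planar curve is at positive uniform distance from all of them. Each narrow network must therefore be wrong on some input.

This leaves open whether the errors must keep returning to the *same* input as the approximation improves. In other words, can a single sequence of narrow networks converge to the target everywhere? This is the question we answer.

### 1.1 What is known so far?

Table 1 lists the closest results. We write $w_{\min}$ for the minimum width in each setting.

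**Table 1.** Minimum width of ReLU networks. Here $I=[0,1]^{d_x}$, $p\in[1,\infty)$, $\mathcal X$ is $I$ or $\mathbb R^{d_x}$, and $B_1$ denotes Baire class one.

| Reference | Targets | Convergence | Bounds |
|---|---|---|---|
| Hanin and Sellke (2017) | $C(I,\mathbb R^{d_y})$ | uniform | $d_x+1\le w_{\min}\le d_x+d_y$ |
| Park et al. (2021) | $L^p(\mathbb R^{d_x},\mathbb R^{d_y})$ | $L^p$ | $w_{\min}=\max\{d_x+1,d_y\}$ |
| Park et al. (2021) | $C([0,1],\mathbb R^2)$ | uniform | $w_{\min}=3$ |
| Kim et al. (2024) | $L^p(I,\mathbb R^{d_y})$ | $L^p$ | $w_{\min}=\max\{d_x,d_y,2\}$ |
| Rochau et al. (2024) | $C(I,\mathbb R^{d_y})$, $d_y\le2d_x$ | uniform | $w_{\min}\ge\max\{d_x,d_y\}+1$ |
| Chu and Weinkove (2026) | $C(I,\mathbb R^{d_y})$, $d_y\le d_x\in\{2,3,4,7,8\}$ | uniform | $w_{\min}=d_x+d_y$ |
| **Theorem 1** | $C(\mathcal X,\mathbb R^{d_y})$ | everywhere | $w_{\min}=\max\{d_x,d_y,2\}$ |
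| **Theorem 2** | $B_1(\mathcal X,\mathbb R^{d_y})$ | everywhere | $w_{\min}=\max\{d_x+1,d_y\}$ |
| **Theorem 3** | $C(I,\mathbb R^{d_y})$ | everywhere, with a rate | same as uniform |

**$L^p$ approximation.** The upper bound of Park et al. (2021) uses a coding scheme. An encoder turns the input into a scalar, a memorizer replaces it by another scalar, and a decoder expands the latter into the output. On compact domains, Cai (2023) obtained width $\max\{d_x,d_y,2\}$ for Leaky-ReLU, and Kim et al. (2024) obtained it for ReLU.

**Uniform approximation.** Here topology forces larger widths, as large as $2d_x$ in some cases with $d_x=d_y$ (Hwang, 2023; Chu and Weinkove, 2026). Park et al. (2021) avoid this cost by adding a discontinuous activation.

**Limitations of earlier methods.** A subsequence of an $L^p$ approximation converges only outside a null set, and interpolation controls only countably many inputs.

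Tuning the original coding scheme does not help either. For $d_y=2$, its $M$-bit decoder is a raster scan: the first output cannot change by more than $2^{-M}$ unless the second passes through zero. Suppose that ReLU networks ending in such decoders, with $M\to\infty$, converged to $(x,\frac12)$ at every $x\in[0,1]$. By the Baire category theorem, on some interval their second outputs would eventually be at least $\frac14$. Their first outputs would then vary by at most $2^{-M}$ on that interval, a contradiction.

### 1.2 Summary of results

- Theorem 1 gives the exact width for everywhere convergence to continuous targets. It also bounds the number of errors at each input. Thus the obstructions to uniform approximation cost no width here.
- Theorem 2 shows that width $\max\{d_x+1,d_y\}$ produces every pointwise limit that unrestricted networks produce, and that no smaller width does.
- Theorem 3 shows that, below the uniform threshold, such convergence cannot have a rate.
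- Theorem 4 extends these results to Leaky-ReLU, Softplus and ELU.

### 1.3 Organization

Section 2 fixes notation, and Section 3 states the theorems. Section 4 derives the upper bounds from a hierarchical coding scheme. Section 5 gives the counterexample for Theorem 2, and Section 6 concludes. The appendices contain the remaining proofs.

## 2 Problem setup and notation

A $\rho$ network is a map $t_L\circ\rho\circ\cdots\circ\rho\circ t_1$, where $L\ge2$, the $t_i$ are affine, and $\rho$ acts coordinatewise. It has *width $w$* if every hidden layer has at most $w$ neurons. Unless stated otherwise, the activation is the ReLU $\sigma(t)=\max\{t,0\}$. We write $\|\cdot\|$ for the maximum norm.

The domain $\mathcal X$ is $[0,1]^{d_x}$ or $\mathbb R^{d_x}$. Networks of width $w$ are *pointwise universal* for a class if every $f^*$ in the class admits width-$w$ networks $f_1,f_2,\dots$ with $f_k(x)\to f^*(x)$ for all $x\in\mathcal X$.

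The class $B_1(\mathcal X,\mathbb R^{d_y})$ consists of the pointwise limits of sequences of continuous maps. By the classical theorem, these are also the pointwise limits of ReLU networks of unrestricted width. Indicators of open sets and of closed sets are examples.

A map on a compact set is *$w$-approximable* if it is a uniform limit of width-$w$ networks. We use three facts.

**(F1)** Uniform limits and compositions of $w$-approximable maps are $w$-approximable. For a composition, choose the outer network first and use its Lipschitz continuity. Carrying an additional coordinate unchanged costs one neuron per layer.

**(F2)** Every continuous real function on a compact subset of $\mathbb R^r$ is $(r+1)$-approximable (Hanin and Sellke, 2017).

**(F3)** Let $\ell$ be an affine function on $\mathbb R^r$ that strictly decreases along a vector $v$. The *cut* $(\ell,v)$ fixes $\{\ell\le0\}$ and slides every other point along $v$ until $\ell=0$. On a compact set, a cut is a network of width $r$. Indeed, take as coordinates $-\ell$ and $r-1$ independent affine functions that are constant along $v$ and positive on the set. In these coordinates the cut is $\sigma$. This description of ReLU layers is from Park et al. (2021, Lemma 5) and Kim et al. (2024).

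## 3 Minimum width for pointwise approximation

**Continuous targets.** Our first result is stronger than pointwise convergence.

**Theorem 1.** *ReLU networks of width $w$ are pointwise universal for $C(\mathcal X,\mathbb R^{d_y})$ if and only if $w\ge\max\{d_x,d_y,2\}$. At this width, the sequence $(f_k)$ can be chosen so that, for every compact $\mathcal K\subset\mathcal X$ and every $\varepsilon>0$, there is $k_0$ with*

$$
\#\{k\ge k_0:\|f_k(x)-f^*(x)\|>\varepsilon\}\le d_x\qquad\text{for all }x\in\mathcal K.\tag{1}
$$

Uniform convergence is (1) with zero on the right. For planar curves and width two, Theorem 1 gives one, and Theorem 2 of Park et al. (2021) rules out zero. So (1) is optimal in that case.

If $f^*$ is bounded, the outputs can be clipped without extra width. By dominated convergence, one sequence then converges in $L^p(\mu)$ for all $p<\infty$ and all finite Borel measures $\mu$ at once. This contains the ReLU upper bound of Kim et al. (2024).

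By (1), the coordinatewise median of $f_k,\dots,f_{k+2d_x}$ converges uniformly on compact sets. Medians of shifted networks were used for a similar purpose, at larger widths, by Lu et al. (2021).

**All possible limits.** For the largest possible target class, the formula of Park et al. (2021) reappears, even on the cube.

**Theorem 2.** *ReLU networks of width $w$ are pointwise universal for $B_1(\mathcal X,\mathbb R^{d_y})$ if and only if $w\ge\max\{d_x+1,d_y\}$.*

In $L^p(\mathbb R^{d_x})$, the extra neuron is needed for decay at infinity. Here it is needed because a discontinuous target can have wells of a fixed depth at every scale.

**Rates.** Let $w_{\rm unif}$ be the minimum width for uniform approximation of $C([0,1]^{d_x},\mathbb R^{d_y})$.

**Theorem 3.** *Let $w<w_{\rm unif}$. There is $f^*\in C([0,1]^{d_x},\mathbb R^{d_y})$ such that, for all width-$w$ networks $f_k$ and all positive numbers $\varepsilon_k\to0$,*

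$$
\sup_k\frac{\|f_k(x)-f^*(x)\|}{\varepsilon_k}=\infty
$$

*on a dense $G_\delta$ set of inputs $x$.*

Thus an error bound $C(x)\varepsilon_k$ requires the full uniform width, however slowly $\varepsilon_k$ decays. By Table 1, this applies to the width in Theorem 1 whenever $d_y\le2d_x$ and $(d_x,d_y)\ne(1,1)$.

**Other activations.** The approximation hypothesis below was also used by Kim et al. (2024).

**Theorem 4.** *Let $\rho$ be continuous and nondecreasing. Suppose that width-one $\rho$ networks approximate ReLU uniformly on every compact interval. Then Theorems 1–3 hold for $\rho$ networks, with $w_{\rm unif}$ defined for $\rho$.*

## 4 Tight upper bounds for pointwise approximation

Put $n=d_x$ and $m=\max\{d_y,2\}$. If $d_y=1$, append a zero coordinate to the target. A target on the cube extends to $\mathbb R^n$ by clipping the input, so we assume $\mathcal X=\mathbb R^n$.

### 4.1 Hierarchical coding scheme

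We keep the three parts of the scheme of Park et al. (2021), but use a hierarchy of partitions. When the input moves between two small cells inside a larger cell, the output must stay accurate at the scale of the larger cell.

In a finite rooted forest $T$, let $|s|$ denote the level of a node $s$, with roots at level zero. A family of sets indexed by $T$ is *nested* if the set of each child lies in the set of its parent.

**Decoder.** Define a homeomorphism of $\mathbb R^m=\mathbb R^{m-1}\times\mathbb R$ by

$$
\Phi(u,h)=(u,\ h-\|u\|_2^2).
$$

Call a curve $\gamma:[0,1]\to\mathbb R^m$ *drawable* if $\Phi\circ\gamma$ is $m$-approximable. The following lemma is the main construction.

**Lemma 5.** *Let $T$ be a finite forest. Let $c_s\in\mathbb R^m$ satisfy $\|c_{s'}-c_s\|\le2^{-|s|}$ whenever $s'$ is a child of $s$. There are a drawable curve $\gamma$ and nested nonempty closed intervals $J_s\subset[0,1]$ such that*

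$$
\|\gamma(t)-c_s\|\le C\,2^{-|s|}\qquad\text{for all }s\in T,\ t\in J_s,
$$

*where $C=7^{m+2}$.*

The constant depends neither on the depth of $T$ nor on how much its branches overlap in space. The proof, in Appendices A.1 and A.2, grows the curve upward like a tree. Branches in the plane cannot cross, so one branch gets past another by tracing all of its later growth. We order the branches so that these detours stay small.

**Memorizer.** The memorizer sends each cell into its interval.

**Lemma 6.** *Let $K_s\subset\mathbb R^r$, $s\in T$, be nested compact sets, disjoint for distinct nodes of the same level. Let $J_s\subset[0,1]$ be nested nonempty closed intervals. There is a continuous $\mu:\mathbb R^r\to[0,1]$ with $\mu(K_s)\subset J_s$ for all $s$.*

*Proof.* Work from the leaves toward the roots. At a leaf, take a constant in $J_s$. At any other node, $\mu$ is already defined on the disjoint compact sets of the children, with values in $J_s$. The Tietze theorem extends it to a map $K_s\to J_s$. Finally, extend from the sets of the roots to $\mathbb R^r$. ∎

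**Encoder.** With width $n+1$, (F2) lets the memorizer act directly on the input. With width $n$, we first apply a function of the following kind. The proof is in Appendix A.3.

**Lemma 7.** *If $\psi_1,\dots,\psi_n:\mathbb R\to\mathbb R$ are continuous and nondecreasing, then $\sum_i\psi_i(x_i)$ is $\max\{n,2\}$-approximable on every compact set.*

Separating the cubes of shifted grids by such sums goes back to Kolmogorov (1957). Schmidt-Hieber (2021) uses related multiscale codes in wider ReLU networks.

### 4.2 Upper bound for Baire class one (Theorem 2)

Put $g=\Phi^{-1}\circ f^*$, and choose continuous maps $g_i\to g$ pointwise. For each $j\ge0$, the closed sets

$$
\{x:\|g_i(x)-q\|\le2^{-j-1}\text{ for all }i\ge i_0\},\qquad q\in\mathbb Q^m,\ i_0\in\mathbb N,
$$

cover $\mathbb R^n$. Enumerate them and remove from each its predecessors. This gives a countable partition into $\sigma$-compact sets, on each of which $g$ has oscillation at most $2^{-j}$. By taking common refinements, we may assume that the partition at level $j+1$ refines the one at level $j$.

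The nonempty cells, labelled by their levels, form a countable forest. For each cell $A$, choose $c_A\in g(A)$ and compact sets $A^1\subset A^2\subset\cdots$ with union $A$. Exhaust the forest by increasing finite subforests $T_k$ that are closed under taking parents.

Fix $k$. For $A\in T_k$, let $K_A$ be the union of the sets $B^k$, where $B$ ranges over $A$ and its descendants in $T_k$. These compact sets are nested, and $K_A\subset A$. Lemmas 5 and 6 give $\gamma_k$ and $\mu_k$ with

$$
\|\gamma_k(\mu_k(x))-g(x)\|\le(C+1)2^{-|A|}\qquad\text{for }x\in K_A.
$$

Fix $x$ and $j$, and let $A$ be the level-$j$ cell containing $x$. For all large $k$ we have $A\in T_k$ and $x\in A^k$. Since $j$ is arbitrary, $\gamma_k(\mu_k(x))\to g(x)$.

By (F1) and (F2), the map $\Phi\circ\gamma_k\circ\mu_k$ is $\max\{n+1,m\}$-approximable on $[-k,k]^n$. Choose a network $f_k$ within $1/k$ of it there. Then $f_k\to f^*$ everywhere, and the width is $\max\{d_x+1,d_y\}$. ∎

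### 4.3 Upper bound for continuous targets (Theorem 1)

Now $g=\Phi^{-1}\circ f^*$ is continuous.

**The cells.** For each $j\ge0$, divide every half-open unit cube of the integer grid into congruent dyadic cells $A=z+[0,\lambda)^n$. Choose them so small that $g$ has oscillation at most $2^{-j}$ on each $z+[0,2\lambda]^n$. The side $\lambda$ may depend on the unit cube, and we take it nonincreasing in $j$. Put $c_A=g(z)$.

Let $T_k$ consist of the cells of level at most $k$ inside $[-k,k)^n$. Choose $\delta_k>0$ no larger than any side in $T_k$, with $\delta_{k+1}\le\delta_k/2$. At stage $k$, use the nested compact cubes

$$
K_A=z+[2\delta_k,\ \lambda+\delta_k]^n.
$$

**The code.** List the hyperplanes $\{x_{i_r}=t_r\}$, $r=1,\dots,R$, that contain a facet of a cell in $T_k$. Order them by nondecreasing denominator of the dyadic rational $t_r$. Let $\chi_r(x)$ be zero for $x_{i_r}\le t_r+\delta_k$, one for $x_{i_r}\ge t_r+2\delta_k$, and affine in between. Set

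$$
E_k=\sum_{r=1}^R3^{-r}\chi_r.
$$

This function has the form in Lemma 7.

Let $A,B\in T_k$ be disjoint, and let $\lambda$ be the side of the larger one, say $A$. The indices with $t_r\in\lambda\mathbb Z$ form an initial part of the list. For each of them, $\chi_r$ is identically zero or one on $K_A$, and likewise on $K_B$. The two values differ for some such index, because a facet hyperplane of $A$ separates $A$ from $B$. If $r$ is the first index where they differ, then

$$
|E_k(x)-E_k(y)|\ge3^{-r}-\sum_{r'>r}3^{-r'}>0\qquad(x\in K_A,\ y\in K_B).
$$

So Lemma 6 applies to the sets $E_k(K_A)\subset\mathbb R$. Together with Lemma 5, it gives

$$
\|\gamma_k(\mu_k(E_k(x)))-g(x)\|\le(C+1)2^{-|A|}\qquad\text{for }x\in K_A.\tag{2}
$$

By Lemma 7, (F1) and (F2), some network $f_k$ of width $\max\{n,m\}$ is within $1/k$ of $\Phi\circ\gamma_k\circ\mu_k\circ E_k$ on $[-k,k]^n$.

**Counting errors.** Fix a compact set $\mathcal K$ and a level $j$. Finitely many level-$j$ cells lie within distance one of $\mathcal K$. Let $\lambda_*$ be their smallest side. Take $k_0$ so large that they all belong to $T_{k_0}$ and $2\delta_{k_0}\le\lambda_*$.

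Call $k\ge k_0$ *exceptional* for $x\in\mathcal K$ if some coordinate of $x$ lies in $\lambda_*\mathbb Z+(\delta_k,2\delta_k)$. These subsets of $\mathbb R$ are pairwise disjoint for $k\ge k_0$. Hence $x$ has at most $n$ exceptional indices.

If $k$ is not exceptional, let $A=z+[0,\lambda)^n$ be the level-$j$ cell containing $x-\frac32\delta_k(1,\dots,1)$. Since $z_i$ and $z_i+\lambda$ lie in $\lambda_*\mathbb Z$, we get $z_i+2\delta_k\le x_i\le z_i+\lambda+\delta_k$ for every $i$. Thus $x\in K_A$, and (2) applies.

The map $\Phi$ is uniformly continuous on bounded sets. Choosing first $j$ and then $k_0$ large therefore proves (1). ∎

## 5 Tight lower bound for pointwise approximation

The lower bound in Theorem 1 is elementary and is proved in Appendix B.1. It includes $w\ge d_y$. To finish Theorem 2, it remains to exclude width $n=d_x$, and it suffices to do so for one output coordinate.

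### 5.1 A minimum principle

The following property is known in several forms (Hanin and Sellke, 2017; Johnson, 2019).

**Lemma 8.** *Let $f:\mathbb R^n\to\mathbb R$ be a width-$n$ network with a continuous nondecreasing activation $\rho$. Then $\min_Qf=\min_{\partial Q}f$ for every closed cube $Q$.*

*Proof.* Pad each hidden layer to $n$ neurons. Perturb the hidden matrices to be invertible and the output weights to be nonzero. Replace $\rho(t)$ by $\rho(t)+\eta t$ with $\eta>0$. The result is a homeomorphism of $\mathbb R^n$ followed by a nonconstant affine function, so it has no local minimum. The identity holds for it, and passes to the uniform limit on $Q$ as the perturbations vanish. ∎

### 5.2 Counterexample

By Theorem 1, a local minimum of the target does not by itself prevent pointwise convergence. We use a target whose wells accumulate everywhere on a closed set. The category argument follows the one of Osgood (1901) for holomorphic functions.

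Divide $[0,1]^n$ into $3^n$ equal closed cubes, delete the interior of the middle one, and repeat in each of the others. What remains is the Sierpiński carpet $F$, or the Cantor set if $n=1$. It is compact, so $\mathbf 1_F$ is of Baire class one.

The boundary of every deleted cube lies in $F$. Every point of $F$ lies in retained cubes of all generations. Hence every open set meeting $F$ contains the closure of a deleted cube.

Suppose that width-$n$ networks $f_k$ converge to $\mathbf 1_F$ on $[0,1]^n$. The closed sets

$$
F_N=\{x\in F:f_k(x)\ge\tfrac12\text{ for all }k\ge N\}
$$

cover $F$. By the Baire category theorem, there are $N$ and an open set $U$ with $\emptyset\ne U\cap F\subset F_N$.

Let $Q\subset U$ be the closure of a deleted cube. Then $\partial Q\subset F_N$, so Lemma 8 gives $f_k\ge\frac12$ on $Q$ for all $k\ge N$. But $f_k$ tends to zero at the center of $Q$. This contradiction completes the proof of Theorem 2. ∎

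## 6 Conclusion

Convergence at every input needs no more width than $L^p$ approximation on a cube, as long as the target is continuous. The width found by Park et al. (2021) is exactly what is needed to reach all pointwise limits of networks. The larger widths of uniform approximation become necessary once a rate is required.

We have not determined $w_{\rm unif}$. We also do not know whether the bound $d_x$ in (1) is optimal for $d_x\ge2$.

# Appendix

## A Proofs of upper bounds

### A.1 Operations on drawable curves

Since $m\ge2$, (F1) and (F2) show that reparametrizing a curve preserves $m$-approximability. To *insert a detour* along a path starting at $p$ means that, at **every** visit to $p$, the curve runs along the path and back before continuing.

**Lemma 9.** *Let $\Gamma:[0,1]\to\mathbb R^m$ be $m$-approximable and consist of finitely many nonconstant polynomial pieces. Suppose that an affine function $\ell$ attains its maximum over the image only at a point $p\ne\Gamma(0),\Gamma(1)$. If $q\ne p$ and $\ell(q)=\ell(p)$, then inserting a detour along $[p,q]$ gives an $m$-approximable curve.*

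*Proof.* Assume $\ell(p)=0$, and choose a vector $\nu$ along which $\ell$ has derivative one. For $\delta>0$, the map

$$
P_\delta(y)=y+\frac{\sigma(\ell(y)+\delta)}{\delta}\,(q-p-\delta\nu)
$$

is a cut. So $P_\delta\circ\Gamma$ is $m$-approximable.

The curve visits $p$ finitely often, and $\ell\circ\Gamma$ is strictly monotone just before and just after each visit. For small $\delta$, the set $\{\ell\circ\Gamma>-\delta\}$ therefore consists of one short interval around each visit. On each such interval, $\theta=\sigma(\ell\circ\Gamma+\delta)/\delta$ increases strictly from zero to one and then decreases strictly to zero. There,

$$
P_\delta\circ\Gamma=p+\theta(q-p)+o(1)
$$

uniformly as $\delta\to0$. Elsewhere the curve is unchanged. After reparametrization, these curves converge uniformly to the curve with the detour. ∎

For a point $(u,h)$, call $u$ its *position* and $h$ its *height*. The next lemma gains height by steps tangent to a convex surface. This is the device in Besicovitch's solution of the lion and man problem (Littlewood, 1953).

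**Lemma 10.** *Let $\gamma$ be a drawable polygonal curve with no constant piece. Suppose that its maximum height is $h$ and that its endpoints are lower. Both of the following operations preserve drawability.*

- ***Sweep.*** *For a point $(u,h)$ of $\gamma$ and any $u'\ne u$, insert a detour along the segment from $(u,h)$ to $(u',h)$.*
- ***Rise.*** *For $h'>h$ and finitely many points $(u,h)$ of $\gamma$, $u\in U$, insert detours along all the segments from $(u,h)$ to $(u,h')$.*

*Proof.* For $a\in\mathbb R^{m-1}$, the affine function $\ell_a(y)=y_m+2\langle a,(y_1,\dots,y_{m-1})\rangle-\|a\|_2^2$ satisfies

$$
\ell_a(\Phi(u,h))=h-\|u-a\|_2^2.\tag{3}
$$

A *step* by $e\ne0$ from $(a,h_*)$ is the path $t\mapsto(a+te,\ h_*+t^2\|e\|_2^2)$, $t\in[0,1]$. Its image under $\Phi$ is a straight segment on which $\ell_a$ is constant. By Lemma 9, we may insert a detour along this step whenever $(a,h_*)$ is the only maximizer of (3) on the current curve. In particular, we may do so whenever $(a,h_*)$ is a highest point.

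For a sweep, take $N$ successive steps by $(u'-u)/N$. Each starts at a highest point. Each ends above the previous curve, so its end is visited only at the turning points of the detours just inserted. The steps thus combine into a single detour. Its height exceeds $h$ by at most $\|u'-u\|_2^2/N$. Let $N\to\infty$.

For a rise, put $\eta=\sqrt{(h'-h)/(2N)}$ and fix a vector $e$ of Euclidean length $\eta$. Take $N$ so large that distinct points of $U$ are more than $2\eta$ apart. Perform $2N$ rounds. In each round, extend each of the $|U|$ detours by one step, using $e$ in odd rounds and $-e$ in even rounds.

Consider a step from $(a,h_*)$. The only points above height $h_*$ belong to other steps of the same round. Their heights are at most $h_*+\eta^2$, and their positions are more than $\eta$ from $a$. So $(a,h_*)$ is the only maximizer of (3), and the end of the step is a new point.

Each resulting path climbs monotonically from height $h$ to $h'$, with position within $\eta$ of its starting position. Let $N\to\infty$. ∎

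### A.2 Proof of Lemma 5

**Preparation.** Write $r_s=2^{-|s|}$ and $c_s=(u_s,h_s)$. Move each $c_s$ by less than $r_s/4$ so that the positions $u_s$ are distinct and the $2|T|$ numbers $h_s-3r_s$, $h_s$ are distinct. We keep the same notation.

A child $s'$ of $s$ now satisfies $\|c_{s'}-c_s\|<\frac32r_s$, and hence

$$
h_s-3r_s<h_{s'}-3r_{s'}<h_s.\tag{4}
$$

Add a node $o$ as the parent of all roots, with a new position $u_o$.

Give $s\in T$ the *color* $\lfloor c_s/r_s\rfloor\bmod7\in(\mathbb Z/7)^m$. Rank the nodes in a total order, with $o$ highest. Smaller levels rank higher. Within a level, order by color, and break ties arbitrarily.

**Pens.** We build a polygonal curve by sweeps and rises. At each stage some nodes are *active pens*, and these occupy distinct positions. The *tip* of a pen is the point at its position and at the current maximum height. Every rise is applied to the tips of all active pens.

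A sweep starts at the tip of one pen $a$ and ends at an unoccupied position. Then either $a$ moves to that position, or $a$ stays and a new pen is activated there. We say that $a$ *passes* every other pen on the swept segment, including a newly activated one. Every sweep is followed immediately by a rise.

Initially only $o$ is active. The initial curve runs up a vertical segment at position $u_o$ and back, below all the heights $h_s-3r_s$. It is drawable by (F2), because its image under $\Phi$ lies on a line.

**Schedule.** Go through the $2|T|$ heights $h_s-3r_s$ and $h_s$ in increasing order, rising to each in turn. At height $h_s$, deactivate $s$.

At height $h_{s'}-3r_{s'}$, the parent $s$ of $s'$ is active, by (4) or because $s=o$. Every active pen $a$ is then at its home position $u_a$. Let $a_1,\dots,a_q$ be the active pens on $[u_s,u_{s'}]$ that outrank $s$, listed from highest to lowest rank. There are none if $s=o$. Proceed as follows.

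1. If $q>0$, extend the segment beyond $u_s$ by a piece of length at most $r_s/2$ that contains no other home position. Move $a_1,\dots,a_q$, in this order, to distinct points of the extension other than $u_s$. Place each closer to $u_s$ than the previous one.
2. Sweep from $u_s$ to $u_{s'}$, keeping $s$ at $u_s$ and activating $s'$ at $u_{s'}$.
3. Move $a_q,\dots,a_1$, in this order, back to their home positions.

Make the rises after these sweeps so short that the next scheduled height is not reached. By Lemma 10, the final curve $\gamma$ is drawable.

When $a_i$ moves, the pens $a_1,\dots,a_{i-1}$ are parked beyond its swept segment. When $s$ sweeps, all the $a_i$ are parked. Consequently,

$$
\text{a pen passes only pens of lower rank.}\tag{5}
$$

Let the *track* $\tau_a$ be the union of the segments along which $a$ sweeps or rises. If $a$ passes $b$, their tracks meet. For $a\ne o$ we also have

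$$
\tau_a\subset\{y:\|y-c_a\|\le3r_a\}.\tag{6}
$$

Indeed, the heights in $\tau_a$ lie in $[h_a-3r_a,h_a]$. Sweeps to children have length less than $\frac32r_a$. The pen $a$ makes way only for pens $s$ of lower rank, and such a move has length at most $2r_s\le2r_a$.

**The intervals.** Record the curve as its sequence of vertices, marking as vertices also the tips passed in each sweep. Just after a rise, the curve reaches its maximum height only at tips. It follows that every visit to a tip is a listed vertex. Each operation therefore replaces occurrences of a tip by sequences that begin and end with that tip. In this way, a vertex occurrence at any stage expands into a subarc of the final curve.

Let $\Omega_a$ be the union of the tracks $\tau_b$ over all $b$ reachable from $a$ by a chain of passings, including $b=a$. We claim that every occurrence of a tip of $a$ expands into a subarc contained in $\Omega_a$.

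We use backward induction over the operations. A vertex that is not a tip is never replaced later. When a tip of $a$ is replaced, the new edges lie in $\tau_a$. Each resulting vertex is a tip of $a$, a tip of a pen passed by $a$, or not a tip. This proves the claim.

While $s$ is active, every replacement of a tip of $s$ again contains a tip of $s$. The sweep that activates a child $s'$ also produces a tip of $s'$ inside that replacement. Starting from $o$, we can thus choose for each $s'$ an occurrence of its tip at activation that descends from the occurrence chosen for its parent.

Let $J_s$ be the parameter interval into which the chosen occurrence for $s$ expands. These intervals are nested, and $\gamma(J_s)\subset\Omega_s$.

**The size of $\Omega_s$.** Consider a chain $s=b_0,b_1,\dots,b_q$ in which each pen passes the next, with $s\in T$. By (5), the ranks decrease. By (6),

$$
\|c_{b_{i+1}}-c_{b_i}\|\le6r_{b_i}.
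$$

The nodes of a given level $j$ and a given color form a consecutive block of the chain. For neighbors in a block, the vectors $\lfloor2^jc_{b_i}\rfloor$ differ by at most six in each coordinate and agree modulo seven. They are therefore equal. So all centers in a block lie in one cube of side $2^{-j}$.

Crossing a block and stepping to the next thus moves the center by at most $7\cdot2^{-j}$. There are at most $7^m$ blocks at each level, so

$$
\|c_{b_q}-c_s\|\le\sum_{j\ge|s|}7^{m+1}2^{-j}=2\cdot7^{m+1}r_s.
$$

Adding $3r_s$ for the last track and $r_s/4$ for the initial perturbation gives less than $7^{m+2}r_s$. ∎

### A.3 Proof of Lemma 7

The case $n=1$ is (F2). The case $n>2$ follows from $n=2$: first replace $(x_1,x_2)$ by $\psi_1(x_1)+\psi_2(x_2)$ while carrying the other coordinates. This frees one neuron, with which (F2) applies the remaining $\psi_i$ one at a time.

So let $G(x)=\psi_1(x_1)+\psi_2(x_2)$. After rescaling, the domain is $[0,1]^2$. Make each $\psi_i$ constant on either side of $[0,1]$, mollify, and add a small positive linear term to $\psi_2$. By (F1), we may thus assume that both functions are smooth with bounded first and second derivatives, and that $\inf\psi_2'>0$.

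We slide the square onto a parabola, moving almost along the level curves of $G$. Put

$$
v(p)=\bigl(-1,\ \psi_1'(p_1)/\psi_2'(p_2)\bigr),
$$

so that $\langle\nabla G(p),v(p)\rangle=0$. Let $M\ge1$ bound the absolute value of the second component of $v$. Set $R=4M+2$, $\beta=1/(4MR)$ and $H(x)=x_1+\beta x_2^2$. Then $0\le H\le2$ on the square, and

$$
\langle\nabla H(x),v(p)\rangle\le-\tfrac12\qquad\text{for all }p,\text{ whenever }|x_2|\le R.\tag{7}
$$

**The cuts.** For large $N$, put $\delta=2/N$ and $h_r=2-r\delta$. In round $r=1,\dots,N$, apply for each $a\in\delta\mathbb Z\cap[-R,R]$ the cut $(\ell,v(p))$, where

$$
p=(h_r-\beta a^2,\ a),\qquad \ell(x)=H(x)-h_r-\beta(x_2-a)^2.
$$

The function $\ell$ is affine with gradient $\nabla H(p)$, so this is a cut by (7).

Follow one input through all the cuts, regarding each slide as motion with velocity $v(p)$. While the point moves in round $r$, we have $\ell\ge0$ and hence $H\ge h_r\ge0$. By (7), the total time of motion before it could leave the strip $|x_2|\le R$ is at most four. During that time $|x_2|\le1+4M=R-1$. So the point never leaves the strip, $H$ never increases, and the total time is at most four.

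**Progress in a round.** We claim that $H\le h_r+\delta$ after round $r$. This holds initially, for $r=0$. If it holds for $r-1$, then $H\le h_r+2\delta$ throughout round $r$. By (7), the point moves for time at most $4\delta$ in this round.

Its second coordinate therefore stays within $\delta+4M\delta\le5M\delta$ of some grid value $a$. Just after the cut for this $a$ we have $\ell\le0$. For small $\delta$, this gives

$$
H\le h_r+25\beta M^2\delta^2\le h_r+\delta,
$$

which proves the claim.

**The change in $G$.** While the point moves under the cut at $p$, we have $\beta(x_2-a)^2\le H(x)-h_r\le2\delta$. Hence $\|x-p\|=O(\sqrt\delta)$, and so $|\langle\nabla G(x),v(p)\rangle|=O(\sqrt\delta)$. The constants depend only on $\psi_1$ and $\psi_2$. Over the whole motion, $G$ changes by $O(\sqrt\delta)$.

The final position $\hat x$ of an input $x$ satisfies $0\le H(\hat x)\le\delta$. Therefore

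$$
G(x)=\psi_1(-\beta\hat x_2^2)+\psi_2(\hat x_2)+O(\sqrt\delta)
$$

uniformly on the square. The map $x\mapsto\hat x_2$ is a width-two network by (F3). The remaining univariate function is $2$-approximable by (F2). Let $\delta\to0$. ∎

## B Proofs of lower bounds and extensions

### B.1 Proof of the lower bound in Theorem 1

Let the activation be continuous and nondecreasing. Each example below uses a bounded set of inputs, so it can be rescaled into the unit cube.

If $w<d_y$, the outputs of a network lie in an affine hyperplane. Affine dependence of $d_y+1$ points is preserved under limits. So no target with $d_y+1$ affinely independent values is a pointwise limit.

For the other two cases, let the first coordinate of the target be $\|x\|_2$. If $w=1$, each output coordinate is monotone on every line. Pointwise limits keep this property, and $\|x\|_2$ does not have it.

If $w<d_x$, the first matrix of $f_k$ annihilates a Euclidean unit vector $v_k$, so $f_k(x+v_k)=f_k(x)$. Let $B=\{\|x\|_2\le\frac14\}$. For each $x\in B$, the error is at least $\frac14$ at $x$ or at $x+v_k$. It is therefore at least $\frac14$ on a subset of $\{\|x\|_2\le2\}$ of measure at least $|B|/2$. This is impossible, since pointwise convergence implies convergence in measure on bounded sets. ∎

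### B.2 Proof of Theorem 3

Write $I=[0,1]^{d_x}$, and choose $g\in C(I,\mathbb R^{d_y})$ that is not $w$-approximable. For each closed dyadic cube $Q\subset I$, let $\mathcal A_Q$ consist of those $f\in C(I,\mathbb R^{d_y})$ whose restriction to $Q$ is $w$-approximable. This set is closed.

It also has empty interior. Given $f$ and $\eta>0$, choose a cube $Q'\subset Q$ on which $f$ is within $\eta$ of a constant $c$. Let $\alpha:Q'\to I$ be an affine bijection, and take $\lambda>0$ with $\lambda\sup\|g\|\le\eta$. By the Tietze theorem, some continuous $\tilde f$ within $2\eta$ of $f$ equals $c+\lambda g\circ\alpha$ on $Q'$. Affine changes of input and output preserve width, so $\tilde f\notin\mathcal A_Q$.

By the Baire category theorem, some $f^*$ lies in no $\mathcal A_Q$. Given $(f_k)$ and $(\varepsilon_k)$, consider the closed sets

$$
\{x\in I:\|f_k(x)-f^*(x)\|\le N\varepsilon_k\text{ for all }k\},\qquad N\in\mathbb N.
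$$

None contains a dyadic cube, because $f_k$ would converge uniformly to $f^*$ on that cube. The complement of their union is the required dense $G_\delta$ set. ∎

### B.3 Proof of Theorem 4

In each ReLU network $f_k$ from Section 4, replace every activation by the same width-one $\rho$ network. Choose this network close enough to ReLU, on a large enough interval, that the output changes by at most $1/k$ on $[-k,k]^{d_x}$. The width, the pointwise limit and property (1) are all preserved.

The arguments in Section 5 and Appendices B.1 and B.2 apply to every continuous nondecreasing activation. This proves the theorem. ∎

The hypothesis holds for Softplus and ELU because $\rho(Nt)/N\to\sigma(t)$ uniformly. It holds for Leaky-ReLU with slope in $(0,1)$ because its iterates converge to $\sigma$ uniformly on compact intervals.
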